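# Doubly logarithmic complexity bounds for kernel barrier problems and strongly convex quadratic minimax problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iteration bounds of kernel-based interior point methods contain a factor $\log\frac1\varepsilon$, whereas Newton's method needs only $\log\log\frac1\varepsilon$ steps near a nondegenerate solution. For two classes of nonlinear convex problems over polyhedra, we prove global bounds that are polynomial in the dimensions and in $\log\log\frac1\varepsilon$. The bounds count real arithmetic operations and function evaluations. In the first class, the objective is a maximum of quadratic functions with Hessians between $I$ and $\kappa I$, and the dependence on $\kappa$ is polylogarithmic. In the second, it is separable, and each term has a slowly varying second derivative on every cell of a given grid, which may be exponentially large. This class includes weighted centers of linear programs and weighted sums of the parameterized kernel of Bouafia, Benterki and Yassine on a box. Both results are reductions to linear programming and use the recent strongly polynomial algorithm for that problem. Neither assumes nondegeneracy or strict complementarity. As a consequence, whether given rational ellipsoids have a common point can be decided exactly with polynomially many arithmetic operations.

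**Mathematics Subject Classification.** 90C25, 90C51, 90C60.

## 1. Introduction

Our starting point is the pair of linear programs

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge 0\},$$

where $A$ has $n$ columns and full row rank. Interior point methods (IPMs) approach a solution through a sequence of centers, which minimize $c^Tx-\sum_j w_j\ln x_j$ subject to $Ax=b$ for positive weights $w$.

Peng et al. [16] and Bai et al. [4] showed that a suitable kernel function lowers the bound on the cost of passing from one center to the next. Bouafia, Benterki and Yassine [8] studied the family

$$\psi_p(t)=p\,\frac{t^2-1}{2}+e^{p(1/t-1)}-1,\qquad p>0, \tag{1.1}$$

and gave the large-update bound $O(\sqrt n(\log n)^2\log\frac n\varepsilon)$ for fixed $p$. In this line of work, the kernel affects only the coefficient of $\log\frac n\varepsilon$. The logarithm itself also appears in the bounds for nonlinear convex programs [15].

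Following the central path cannot remove this factor. Allamigeon et al. [1] constructed linear programs on which every method confined to the wide neighborhood takes exponentially many steps. In these examples $\log\log\frac1\varepsilon$ need only be linear in the dimension; see Kaul and Végh [13]. For linear programming itself, the dependence on $\varepsilon$ was removed in 2026 by OpenAI, whose result is described and sharpened in [25]. We use it in the following form.

**Theorem 1.1** (see [25], Thm. 1). *A deterministic algorithm solves any linear program with real data exactly, or reports that it is infeasible or unbounded. Its number of arithmetic operations and comparisons is polynomial in the numbers of variables and constraints.*

Nonlinear problems, including the computation of a center, generally have irrational solutions. The natural goal for them is the rate $\log\log\frac1\varepsilon$ of Newton's method, from an arbitrary starting point and at polynomial cost in the dimensions.

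Renegar [18] obtained this rate for general semialgebraic problems, at a cost exponential in the dimension. Ye [24] obtained it for a class of univariate equations, including the one arising from a single ball constraint. Wright [23] and Hager [11] proved local quadratic convergence for degenerate constrained problems, in a neighborhood that depends on the instance. For separable convex objectives, Hochbaum and Shanthikumar [12] use a number of linear programs proportional to $\log\frac1\varepsilon$, with sizes depending on the subdeterminants of the constraint matrix. Végh [22] gave a strongly polynomial algorithm for a class of separable convex flow problems.

We obtain bounds polynomial in the dimensions and in $\log\log\frac1\varepsilon$ for two problems. In both, $\mathcal P\subseteq\mathbb R^n$ is a nonempty polyhedron with arbitrary real data. The first is

$$(Q)\qquad F^*=\min_{x\in\mathcal P}F(x),\qquad F(x)=\max_{1\le i\le m}q_i(x),$$

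where the $q_i$ are quadratic and $I\preceq\nabla^2q_i\preceq\kappa I$. Given a point within distance $R$ of the minimizer, we reach objective error $\varepsilon R^2$ at a cost polynomial in the dimensions, $\log\kappa$ and $\log\log\frac1\varepsilon$ (Theorem 4.6). The second is

$$(S)\qquad f^*=\min_{x\in\mathcal P}f(x),\qquad f(x)=\sum_{j=1}^nf_j(x_j),$$

where $\mathcal P$ is bounded and each convex function $f_j$ satisfies the regularity condition (5.2) on a grid of $N$ cells. The cost is polynomial in the dimensions, $\log N$ and $\log\log\frac1{\varepsilon\eta}$, where $\eta$ bounds the relative cell lengths from below (Theorem 5.2). This applies to weighted centers, to entropy maximization, and to (1.1) used as an objective.

Algebraic numbers of exponential degree and size are separated by doubly exponentially small gaps. The first result therefore gives exact answers for rational data. In particular, it decides whether given ellipsoids intersect with polynomially many arithmetic operations (Corollary 4.8). The general bounds known to us for this question are polynomial only when the dimension or the number of constraints is fixed; compare [17].

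Our algorithms are not path-following methods, and they do not improve the iteration bound of the algorithm in [8]. They combine several known tools:

- the stabilized Newton step of [11, 23];
- compact polyhedral approximations of quadratic functions [6, 7];
- multiplier bounds in the spirit of the max central path [2];
- Clarkson's reweighting technique [9].

The step that makes the rate global is a prediction of which multipliers and slacks are negligible. Like the Tapia indicators [10], it is based on their recent decrease. Each wrong prediction is charged to a quantity that can be charged only a few times, in a way reminiscent of the crossover events of Vavasis and Ye [21].

Section 2 describes the algorithm for $(Q)$. Section 3 treats its linear subproblems, and Section 4 bounds the numbers of inner and outer iterations. Section 5 deals with $(S)$ and with kernel functions. Section 6 contains closing comments.

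We write $\log$ for the binary logarithm, $\|\cdot\|$ for the Euclidean or spectral norm, and $\mathbf 1$ for the all-ones vector. We always assume $0<\varepsilon\le\frac14$. An *operation* is an exact addition, subtraction, multiplication, division or comparison of reals. In Section 5, evaluating $f_j$, $f_j'$, $f_j''$ or a grid point also counts as one operation. Powers $2^t$ are computed by repeated squaring, and the integer part of a logarithm by doubling and bisection on the exponent.

## 2. The prototype algorithm

Write $\mathcal P=\{x:q_i(x)\le0,\ m<i\le M\}$ with affine functions $q_i$, and put $q=(q_1,\dots,q_M)^T$. Let $G(x)$ be the $n\times M$ matrix with columns $\nabla q_i(x)$. Define

$$H(\lambda)=\sum_{i\le m}\lambda_i\nabla^2q_i,\qquad \mathcal D=\Big\{\lambda\in\mathbb R^M_+:\sum_{i\le m}\lambda_i=1\Big\}.$$

Then $I\preceq H(\lambda)\preceq\kappa I$ on $\mathcal D$, and for every $\lambda\in\mathbb R^M$,

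$$G(x+h)\lambda=G(x)\lambda+H(\lambda)h. \tag{2.1}$$

Let $x^*$ be the unique minimizer of $(Q)$. Its slacks are $\sigma_i^*=F^*-q_i(x^*)$ for $i\le m$ and $\sigma_i^*=-q_i(x^*)$ for $i>m$. Since the constraints are linear, there is a multiplier $\lambda^*\in\mathcal D$ with

$$G(x^*)\lambda^*=0,\qquad (\lambda^*)^T\sigma^*=0. \tag{2.2}$$

We fix one such multiplier for the analysis. We also have

$$\lambda^Tq(x^*)=F^*-\lambda^T\sigma^*\quad(\lambda\in\mathcal D),\qquad F(x)\ge F^*+\tfrac12\|x-x^*\|^2\quad(x\in\mathcal P). \tag{2.3}$$

We may assume that some point satisfies all the linear inequalities strictly. Indeed, at most $M$ linear programs identify the inequalities that are tight on all of $\mathcal P$, and hence the orthogonal projection $\pi$ onto its affine hull. Delete these inequalities. Replace $q_i(x)$ by $q_i(\pi x)$ for $i>m$, and by $q_i(\pi x)+\frac12\|x-\pi x\|^2$ for $i\le m$. This preserves $x^*$, $F^*$ and the Hessian bounds. Moreover, $\pi$ maps the new feasible set into the old one without increasing the objective.

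The input includes $\kappa$, a point $x^0$ and a number $R>0$ with $\|x^0-x^*\|\le R$. Let $K=2^\gamma$ be the least power of two with $K\ge8nM\kappa$, and set

$$r_t=2^{-t}R,\qquad L=\gamma+\lceil\log\tfrac1\varepsilon\rceil,\qquad T=32n(2\gamma+\lceil\log L\rceil).$$

For a point $x$ and a radius $r>0$, define

$$\varphi(x,r)=\min\Big\{\max_{i\le m}\big(q_i(x)+\nabla q_i(x)^Th\big):\ x+h\in\mathcal P,\ \|h\|_\infty\le r\Big\},$$

$$\ell_{x,r}(\lambda)=\lambda^Tq(x)-2r\|G(x)\lambda\|_1 .$$

The first quantity is the value of a linear program, taken to be $+\infty$ if it is infeasible. The algorithm uses four subroutines.

*Test.* The pair $(x,r)$ is *accepted* if $\varphi(x,r)<\infty$ and $\varphi(x,r)-\varphi(x,2r)\le2n\kappa r^2$.

*Multiplier bounds.* One linear program for each $i$ gives

$$\overline V_i(x,r)=\max\{\lambda_i:\ \lambda\in\mathcal D,\ \ell_{x,r}(\lambda)\ge\varphi(x,r)-3n\kappa r^2\}. \tag{2.4}$$

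*Halving.* If $\|x-x^*\|\le r$, then $\mathrm{Halve}(x,r)$ returns a point within $r/2$ of $x^*$. It is constructed in Lemma 3.4.

*Newton step.* Let $W\in\mathbb R^M$ be positive and $\Gamma\ge1$. Put $D_W=\mathrm{diag}(W)$. Let $\Pi$ be the orthogonal projector onto $\{u\in\mathbb R^M:\sum_{i\le m}W_iu_i=0\}$, and put $J(x)=G(x)D_W\Pi$. By linear programming, find

$$\hat\lambda\in\mathcal D\quad\text{with}\quad\hat\lambda\le W,\quad\|G(x)\hat\lambda\|_\infty\le\kappa r. \tag{2.5}$$

Then solve

$$\begin{aligned}H(\hat\lambda)h+J(x)u&=-G(x)\hat\lambda,\\ J(x)^Th-\Gamma r^2u&=-\Pi D_Wq(x).\end{aligned} \tag{2.6}$$

This system is nonsingular because $H(\hat\lambda)\succ0$ and $\Gamma r^2>0$. The result is $\mathrm{Newton}(x,r,W,\Gamma)=x+h$. If (2.5) is infeasible, no point is returned.

Figure 1 combines these subroutines. The vector $V$ is always an upper bound on $\lambda^*$, while $W$ is a prediction that may be wrong. The integer $k$ is the number of binary digits gained in the previous outer iteration, and the algorithm tries to gain twice as many.

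```text
x = x^0;  t = 0;  k = 0;  V = Vbar(x, r_0);
while t < L do                                    (outer iteration)
    y = x;  τ = t;  t' = min{t + 2k, L};
    if k > 0 then
        for each i:
            W_i = 16^(-k) V_i   if V_i ≤ 2^(-k) Vold_i,
            W_i = V_i           otherwise;
        while τ < t', at most T times, do         (inner iteration)
            for j = 1, 2, 4, ... with j ≤ L:
                y_j = Newton(y, r_τ, W, 4^j K^6);
            if some pair (y_j, r_(τ+j)/K) is accepted then
                take the largest such j;
                y = y_j;  τ = min{τ + j, t'};
            else
                y = Halve(y, r_τ);  τ = τ + 1;
    if k = 0 or τ < t' then
        y = Halve(x, r_t);  t' = t + 1;
    k = t' - t;  x = y;  t = t';  Vold = V;
    for each i:
        V_i = median{4^(-k) Vold_i, Vbar_i(x, r_t), Vold_i};
return x + h, where h attains φ(x, r_L).
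```

**Figure 1.** Algorithm for $(Q)$.

An outer iteration with $k>0$ *succeeds* if its inner loop reaches $\tau=t'$, and *fails* otherwise.

## 3. The linear subproblems and their properties

**Lemma 3.1.** *If $\|x-x^*\|\le r$, then*

$$F^*-2n\kappa r^2\le\ell_{x,r}(\lambda^*)\le\varphi(x,2r)\le\varphi(x,r)\le F^*. \tag{3.1}$$

*For arbitrary $x$ and $r$, if $h$ attains $\varphi(x,r)$, then*

$$F^*\le F(x+h)\le\varphi(x,r)+\tfrac12n\kappa r^2. \tag{3.2}$$

*Proof.* For $\lambda\in\mathcal D$ and $\|h\|_\infty\le2r$, Hölder's inequality and convexity give

$$\ell_{x,r}(\lambda)\le\lambda^T\big(q(x)+G(x)^Th\big)\le\lambda^Tq(x+h). \tag{3.3}$$

If $x+h\in\mathcal P$, the middle term is at most the objective in the definition of $\varphi$. This proves the second inequality of (3.1). The third is immediate, and the fourth follows by taking $h=x^*-x$.

By (2.2), $x^*$ minimizes $(\lambda^*)^Tq$ over $\mathbb R^n$, with value $F^*$. By (2.1), $\|G(x)\lambda^*\|\le\kappa r$. These two facts give the first inequality. Finally, (3.2) follows from $\nabla^2q_i\preceq\kappa I$ and $\|h\|^2\le nr^2$. ∎

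The next lemma is a polyhedral counterpart of the error bounds for the gradient mapping in [14].

**Lemma 3.2.** *If $\|x-x^*\|\le r$, then $(x,r)$ is accepted. If $(x,r)$ is accepted, then $\|x-x^*\|\le Kr$.*

*Proof.* The first claim follows from (3.1). For the second, we may suppose that $d=\|x-x^*\|>2r$. The function $\varphi(x,\cdot)$ is finite and convex on $[r,\infty)$, so acceptance implies

$$\varphi(x,d)\ge\varphi(x,r)-2n\kappa r(d-r).$$

Since $\nabla^2q_i\succeq I$ for $i\le m$, we have $F^*\ge\varphi(x,d)+d^2/2$. Together with (3.2), this gives

$$d^2/2\le\tfrac12n\kappa r^2+2n\kappa r(d-r)\le2n\kappa rd.$$

Hence $d\le4n\kappa r\le Kr$. ∎

**Lemma 3.3.** *If $\|x-x^*\|\le r$, then $\overline V=\overline V(x,r)$ is finite and positive, and*

$$\lambda_i^*\le\overline V_i,\qquad\overline V_i\sigma_i^*\le Kr^2\qquad(1\le i\le M).$$

*Also, $\overline V_i\le1$ for $i\le m$.*

*Proof.* By (3.1), $\lambda^*$ satisfies the last inequality in (2.4) strictly. The feasible set of (2.4) therefore contains a neighborhood of $\lambda^*$ in $\mathcal D$. This shows $\overline V\ge\lambda^*$ and $\overline V>0$.

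There is a vector $h$ with $\|h\|_\infty\le2r$ and $q_i(x+h)<0$ for all $i>m$. With this $h$, (3.3) shows that the feasible set is bounded. With $h=x^*-x$, relations (3.3), (2.3) and (3.1) show that every feasible $\lambda$ satisfies $\lambda^T\sigma^*\le5n\kappa r^2\le Kr^2$. The last claim follows from the definition of $\mathcal D$. ∎

**Lemma 3.4.** *If $\|x-x^*\|\le r$, then one linear program with $O(mn\gamma+M)$ variables and constraints yields a point within $r/2$ of $x^*$.*

*Proof.* We use the sawtooth approximation of a square [6]. For $|a|\le1$, let $\chi(a)$ be the minimum of $1-4\sum_{j=1}^\gamma4^{-j}z_j$ subject to

$$z_0=\frac{1+a}2,\qquad0\le z_j\le2\min\{z_{j-1},1-z_{j-1}\}\quad(1\le j\le\gamma).$$

Put $\beta(z)=z(1-z)$. Since $z+\beta(z)$ increases on $[0,1]$, we have

$$4\beta(z_{j-1})\ge z_j+\beta(z_j),$$

with equality when $z_j$ is at its upper bound. Summing with weights $4^{-j}$ and using $4\beta(z_0)=1-a^2$, we obtain

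$$a^2\le\chi(a)\le a^2+4^{-\gamma}.$$

For $i\le m$, a rescaled $LDL^T$ factorization gives $\nabla^2q_i=\sum_{j=1}^nd_{ij}a_{ij}a_{ij}^T$, with $d_{ij}>0$ and $\|a_{ij}\|_1=1$. Taking traces shows that $\sum_jd_{ij}\le n^2\kappa$.

In the expansion of $q_i(x+h)$, replace each $(a_{ij}^Th)^2$ by $r^2\chi(a_{ij}^Th/r)$. On the box $\|h\|_\infty\le r$, this increases $F(x+h)$ by an amount between $0$ and $\frac12n^2\kappa K^{-2}r^2\le r^2/8$. Minimizing the resulting function over the box, subject to $x+h\in\mathcal P$, is a linear program of the stated size. Its solution satisfies $F(x+h)\le F^*+r^2/8$, and (2.3) gives the claim. ∎

## 4. Decrease of the error during the inner and outer iterations

We first show that a Newton step gains many digits unless the current radius is close to a singular value of $J(x^*)$.

**Lemma 4.1.** *Let $\|x-x^*\|\le r$. Suppose that $W>0$ satisfies*

$$W\ge\lambda^*,\qquad W_i\le1\quad(i\le m),\qquad W_i\sigma_i^*\le Kr^2\quad(i\le M). \tag{4.1}$$

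*Then (2.5) is feasible. If moreover $J(x^*)$ has no singular value in $(r/\Gamma,r\Gamma)$, then*

$$\|\mathrm{Newton}(x,r,W,\Gamma)-x^*\|\le K^2r/\sqrt\Gamma.$$

*Proof.* The vector $\lambda^*$ is feasible in (2.5). For any solution $\hat\lambda$, (2.1) gives $\|G(x^*)\hat\lambda\|\le2n\kappa r$. Put

$$h^*=x^*-x,\qquad u^*=D_W^{-1}(\lambda^*-\hat\lambda).$$

Then $\|u^*\|_\infty\le1$, $\Pi u^*=u^*$ and $J(x^*)u^*=-G(x^*)\hat\lambda$.

Let $\bar u$ be the orthogonal projection of $u^*$ onto the span of the right singular vectors of $J(x^*)$ with singular value at least $r\Gamma$. Then $\Pi\bar u=\bar u$. All other singular values are at most $r/\Gamma$, so

$$\|\bar u\|\le2n\kappa/\Gamma,\qquad\|J(x^*)(\bar u-u^*)\|\le Mr/\Gamma.$$

Substitute $(h^*,\bar u)$ into (2.6). By (2.1), the residual of the first equation is

$$e_1=J(x^*)(\bar u-u^*)-H(D_W\bar u)h^*.$$

For the second, note that $\Pi D_Wq(x^*)=-\Pi D_W\sigma^*$ by the choice of $\Pi$. With $z_i=\frac12(h^*)^T\nabla^2q_i\,h^*$, which vanishes for $i>m$, its residual is

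$$e_2=-\Pi D_W(\sigma^*+z)-\Gamma r^2\bar u.$$

From (4.1) and $K\ge8nM\kappa$ we get

$$\|e_1\|\le(M+2nM\kappa^2)\frac r\Gamma\le\frac{K^2r}{2\Gamma},\qquad\|e_2\|\le\big(MK+\tfrac12M\kappa+2n\kappa\big)r^2\le\frac{K^2r^2}2.$$

Let $(h,u)$ solve (2.6), and put $\Delta h=h^*-h$, $\Delta u=\bar u-u$. Then

$$H(\hat\lambda)\Delta h+J(x)\Delta u=e_1,\qquad J(x)^T\Delta h-\Gamma r^2\Delta u=e_2.$$

Multiply these equations by $\Delta h^T$ and $\Delta u^T$, respectively, and subtract. The terms containing $J(x)$ cancel, and we obtain

$$\|\Delta h\|^2+\Gamma r^2\|\Delta u\|^2\le e_1^T\Delta h-e_2^T\Delta u.$$

By the Cauchy–Schwarz inequality,

$$\|\Delta h\|^2\le\|e_1\|^2+\frac{\|e_2\|^2}{\Gamma r^2}\le\frac{K^4r^2}\Gamma.\qquad∎$$

The following counting lemma will be used twice.

**Lemma 4.2.** *Let $L\ge2$ and $a,\nu\ge1$, and let $S$ be a set of at most $\nu$ real numbers. Suppose that $t_1,\dots,t_N$ lie in an interval of length $L$ and that*

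$$t_{k+1}-t_k\ge\max\{1,\ d_k/4-a\}\quad(k<N),\qquad d_k=\min\{L,\mathrm{dist}(t_k,S)\}.$$

*Then $N\le32\nu(a+\log L)$.*

*Proof.* If $L<8a$, then $N\le L+1\le9a$. Assume $L\ge8a$.

The terms with $d_k<8a$ lie in $\nu$ intervals of length $16a$, so there are at most $17\nu a$ of them. A step from any other term has length at least $d_k/8$. In particular, at most nine terms have $d_k=L$.

Group the remaining terms by the conditions $D\le d_k<2D$, where $D=8a,16a,\dots$ and $D<L$. There are at most $\log L$ groups. The terms of one group are at least $D/8$ apart and lie in $\nu$ open intervals of length $4D$. Each group thus has at most $32\nu$ terms. Adding the three counts gives the bound. ∎

**Lemma 4.3.** *At the start and end of every outer iteration,*

$$\|x-x^*\|\le r_t,\qquad V>0,\qquad\lambda_i^*\le V_i,\qquad V_i\sigma_i^*\le Kr_t^2, \tag{4.2}$$

*and $V_i\le1$ for $i\le m$. Every inner iterate satisfies $\|y-x^*\|\le r_\tau$. Each update of $V$ satisfies*

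$$4^{-k}V^{\rm old}\le V\le V^{\rm old}. \tag{4.3}$$

*Proof.* The distance bounds follow from Lemmas 3.2 and 3.4, whether or not the prediction $W$ is correct. The initial $V$ has the required properties by Lemma 3.3. The median rule gives (4.3), and also

$$\min\{\overline V_i,V_i^{\rm old}\}\le V_i\le\max\{\overline V_i,4^{-k}V_i^{\rm old}\}.$$

Since the squared radius has been multiplied by $4^{-k}$, Lemma 3.3 and induction give (4.2). ∎

**Lemma 4.4.** *An outer iteration with $k>0$ succeeds if $W\ge\lambda^*$ and $W_i\sigma_i^*\le Kr_{t+2k}^2$ for all $i$.*

*Proof.* Under these assumptions, (4.1) holds with $r=r_\tau$ throughout the inner loop. The matrix $J(x^*)$ does not change during this loop. Let $S$ consist of the numbers $\log(R/s)$, where $s$ runs over its nonzero singular values. Then $|S|\le n$.

Consider an inner iteration, and put $d=\min\{L,\mathrm{dist}(\tau,S)\}$. If $2j+6\gamma\le d$, then Lemma 4.1 applies with $\Gamma=4^jK^6$ and gives

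$$\|y_j-x^*\|\le r_{\tau+j}/K.$$

By Lemma 3.2, the corresponding pair is accepted. As $j$ runs over the powers of two, $\tau$ either reaches $t'$ or increases by at least $\max\{1,d/4-2\gamma\}$. By Lemma 4.2, at most $T$ successive values of $\tau$ can be smaller than $t'$. ∎

It remains to show that the prediction is rarely wrong.

**Lemma 4.5.** *The number of outer iterations is $O(M\log^2L)$.*

*Proof.* Consider the $2M$ quantities

$$X_i=\log\frac{V_i}{\lambda_i^*},\qquad Y_i=\log\frac{Kr_t^2}{V_i\sigma_i^*},$$

with the value $+\infty$ when a denominator vanishes. They are nonnegative by (4.2) and nonincreasing by (4.3).

Take an outer iteration with $k>0$, and evaluate all quantities at its start. There are two cases for each index $i$.

*Case 1: $V_i\le2^{-k}V_i^{\rm old}$.* Here $W_i=16^{-k}V_i$, so $W_i\sigma_i^*\le Kr_{t+2k}^2$. The other condition of Lemma 4.4 holds for $i$ unless $X_i<4k$. If $X_i$ is finite, it decreased by at least $k$ in the preceding outer iteration.

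*Case 2: $V_i>2^{-k}V_i^{\rm old}$.* Here $W_i=V_i\ge\lambda_i^*$. The other condition of Lemma 4.4 holds for $i$ unless $Y_i<4k$. If $Y_i$ is finite, it decreased by $2k-\log(V_i^{\rm old}/V_i)>k$ in the preceding outer iteration.

Thus, if the iteration fails, one of the $2M$ quantities, say $Z$, satisfies $Z<4k$ and has just decreased by at least $k$. Charge the failure to $Z$. Then $Z+1\le5k\le5L$, and the preceding iteration multiplied $Z+1$ by at most $5/6$.

Since $Z+1\ge1$, each quantity is charged at most $1+\log_{6/5}(5L)$ times. Hence there are $O(M\log L)$ failures. A success either doubles $k$ or ends the main loop, so at most $1+\log L$ successes occur in a row. ∎

**Theorem 4.6.** *Consider $(Q)$ with $m$ quadratic functions satisfying $I\preceq\nabla^2q_i\preceq\kappa I$ and a nonempty polyhedron given by $M-m$ inequalities. Let $\kappa$, $x^0$ and $R>0$ be given, with $\|x^0-x^*\|\le R$. Put*

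$$\Lambda=\log(nM\kappa)+\log\log\tfrac1\varepsilon.$$

*The algorithm of Figure 1 returns $x\in\mathcal P$ with*

$$F(x)\le F^*+\varepsilon R^2,\qquad\|x-x^*\|^2\le2\varepsilon R^2.$$

*It solves $O(M(n+M)\Lambda^4)$ linear programs and linear systems, each with $O(mn\Lambda+M)$ variables and constraints. Its total number of operations is polynomial in $n$, $M$ and $\Lambda$.*

*Proof.* At the end of the main loop, $\|x-x^*\|\le r_L$. By Lemma 3.1, the returned point has objective error at most $\frac12n\kappa4^{-L}R^2\le\varepsilon R^2$. The distance bound follows from (2.3).

An outer iteration solves $O(T\log L+M)$ linear programs and systems. Both $\gamma$ and $\log L$ are $O(\Lambda)$, so Lemma 4.5 gives the stated count. Setting up each subproblem takes polynomially many operations, and Theorem 1.1 gives the last claim. ∎

**Remark 4.7.** Convex quadratic constraints can be included when their multipliers are bounded. Consider minimizing $g_0$ on $\mathcal P$ subject to $g_i\le0$, where all functions are quadratic,

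$$I\preceq\nabla^2g_0\preceq\kappa I,\qquad0\preceq\nabla^2g_i\preceq\kappa I.$$

Suppose that the constraints $g_i\le0$ have optimal multipliers with sum at most $B-1$, for a known $B$. Let $g^*$ be the optimal value, and take $F=\max\{g_0,\ g_0+Bg_1,\ g_0+Bg_2,\dots\}$. Then $F^*=g^*$ and $F\ge g^*+\max\{0,g_1,g_2,\dots\}$ on $\mathcal P$. Theorem 4.6, with $\kappa(1+B)$ in place of $\kappa$, bounds both the objective error and the violation of the quadratic constraints by $\varepsilon R^2$.

We now turn to exact questions. PosSLP is the problem of deciding whether a straight-line program, starting from $1$ and using $+,-,\times$, computes a positive integer. A language is decidable in polynomial time by a real machine without constants if and only if it belongs to $\mathrm P^{\rm PosSLP}$ [3]. Tarasov and Vyalyi [20] showed that exact semidefinite feasibility is at least as hard as PosSLP. For $(Q)$ we obtain reductions in both directions.

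**Corollary 4.8.** *Consider instances of $(Q)$ with rational data and positive definite Hessians.*

(i) *The signs of $F^*$ and of each coordinate of $x^*$ can be computed with a number of operations polynomial in the binary input length. In particular, deciding whether given rational ellipsoids and half-spaces have a common point belongs to $\mathrm P^{\rm PosSLP}$.*

(ii) *Deciding whether a specified coordinate of $x^*$ is positive is polynomial-time Turing equivalent to PosSLP.*

*Proof.* For (i), let $B$ be the input length. After multiplying $F$ by a suitable constant, the Hessian bounds hold with $\log\kappa\le B^{O(1)}$. The polyhedron contains a point of polynomial binary length, so strong convexity allows $x^0=0$ and $\log R\le B^{O(1)}$.

Each of the numbers $F^*$ and $x_j^*$ is defined by a formula of degree two with at most two blocks of quantifiers. By quantifier elimination ([5], Thm. 14.16), it is a root of a nonzero integer polynomial whose degree and coefficient lengths are at most $2^{B^{O(1)}}$. By Cauchy's bound, it is either zero or at least $2^{-2^{B^{O(1)}}}$ in absolute value. Theorem 4.6 with $\log\log\frac1\varepsilon=B^{O(1)}$ therefore determines its sign. Emptiness of $\mathcal P$ is a linear program, and otherwise the ellipsoids $\{q_i\le0\}$ have a common point in $\mathcal P$ exactly when $F^*\le0$.

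For (ii), it remains to reduce PosSLP to the sign question. Let $n$ be twice the number of lines of the program, and put $\theta=1/(6n)$. Represent the value of each line as a quotient $a/b$. Use $(\theta,\theta)$ for the constant $1$, the pair $(aa',bb')$ for a product, and $(ab'\pm a'b,bb')$ for a sum or difference. All denominators are positive, and all entries have absolute value at most $\theta$.

The entries form a vector $\bar x\in\mathbb R^n$ satisfying equations $x_i=P_i(x)$. Each $P_i$ is a constant or a quadratic form with $\|\nabla^2P_i\|\le2$. The function

$$F(x)=\tfrac32\|x\|^2+\max_i|x_i-P_i(x)|$$

is a maximum of $2n$ quadratics with Hessians between $I$ and $5I$.

Let $E$ be the Jacobian of $x-P(x)$ at $\bar x$. Then $\|E-I\|\le2n\theta=\frac13$. Hence $\nu=-3E^{-T}\bar x$ satisfies $\|\nu\|_1\le\frac92n\theta<1$. This shows that $0\in\partial F(\bar x)$, so $\bar x$ minimizes $F$ on $\mathbb R^n$. The numerator of the last line has the sign of the computed integer. ∎

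## 5. Separable problems and kernel functions

The second derivatives in a barrier problem can differ by enormous factors, so the dependence of Theorem 4.6 on $\kappa$ prevents its direct use. We first treat functions whose individual curvatures are almost constant, although they may be very different from one another.

**Lemma 5.1.** *Let $\mathcal Z\subseteq[0,1]^d$ be a nonempty polyhedron given by $M$ inequalities. Let $g(z)=\sum_{i=1}^dg_i(z_i)$, where $g_i\in C^3[0,1]$ and*

$$4|g_i'''|\le g_i'',\qquad\sum_i\big(g_i'(1)-g_i'(0)\big)\le1.$$

*For $0<\delta\le\frac14$, a point $z\in\mathcal Z$ with $g(z)\le\min_{\mathcal Z}g+\delta$ can be found with a number of operations polynomial in $d$, $M$ and $\log\log\frac1\delta$.*

*Proof.* Add $\delta z_i^2/(2d)$ to each $g_i$. This preserves the first hypothesis and increases $g$ by at most $\delta/2$. It now suffices to reach error $\delta/2$. For the new functions, put $\omega_i=\min_{[0,1]}g_i''$. Then

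$$\omega_i\ge\delta/d,\qquad\sum_i\omega_i\le\tfrac54,\qquad\omega_i\le g_i''\le e^{1/4}\omega_i.$$

Let $z^*$ be the minimizer, let $\|h\|_\omega^2=\sum_i\omega_ih_i^2$, and put $\xi=\delta/2$.

Starting from any feasible point, repeat the following step. At the current point $z$, minimize the second-order Taylor model of $g$ over $\mathcal Z$ to within $\xi^2/2$, and call the result $z^+$. After the coordinates are scaled by powers of two, the diagonal matrix $D=\nabla^2g(z)$ lies between $I$ and $4I$. Thus Theorem 4.6 performs this step with $m=1$, $\kappa=4$ and $R=2$.

Let $\hat z$ be the exact minimizer of the model, so that $\|z^+-\hat z\|_\omega\le\xi$. Adding the optimality inequalities for $\hat z$ and $z^*$ gives

$$(\hat z-z^*)^TD(\hat z-z^*)\le\rho^T(z^*-\hat z),\qquad\rho=\nabla g(z)+D(z^*-z)-\nabla g(z^*).$$

Taylor's formula gives $|\rho_i|\le\frac16\omega_i(z_i-z_i^*)^2$. Therefore

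$$\|\hat z-z^*\|_\omega^2\le\frac1{36}\sum_i\omega_i(z_i-z_i^*)^4.$$

Put $E=\|z-z^*\|_\omega$ and $E^+=\|z^+-z^*\|_\omega$. Since $|z_i-z_i^*|\le1$, the last sum is at most $E^2$, and its $i$th term is at most $\min\{\omega_i,E^4/\omega_i\}$. With $t=-\log E$ and $S=\{-\frac12\log\omega_i:1\le i\le d\}$, we obtain

$$E^+\le\xi+\tfrac16E\min\big\{1,\ \sqrt d\,2^{-\mathrm{dist}(t,S)}\big\}. \tag{5.1}$$

As long as $E^+>2\xi$, this implies that $t$ increases by at least $\max\{1,\mathrm{dist}(t,S)-\frac12\log d\}$. Initially $E<2$. By Lemma 4.2, we reach $E\le2\xi$ within an explicit number $O(d(\log(2d)+\log\log\frac1\delta))$ of steps. By (5.1), this inequality then persists.

Take one further step. At any $y\in[0,1]^d$, the model differs from $g(y)$ by at most $\frac16\|y-z\|_\omega^2$. Comparing its values at $z^+$ and $z^*$ gives

$$g(z^+)-g(z^*)\le\tfrac12\xi^2+\tfrac16(4\xi)^2+\tfrac16(2\xi)^2\le4\xi^2\le\delta/2.\qquad∎$$

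Now consider $(S)$, with $\mathcal P\subseteq\prod_j[l_j,u_j]$ and $f_j\in C^3[l_j,u_j]$ convex. A *regular grid* with parameters $N$ and $\eta>0$ divides each $[l_j,u_j]$ into at most $N$ intervals, called cells, such that every cell $C$ satisfies

$$|C|\,|f_j'''(t)|\le f_j''(t)\quad(t\in C),\qquad|C|\ge\eta(u_j-l_j). \tag{5.2}$$

Grid points are accessed by their indices and need not be listed. We measure the error against

$$\Delta=\sum_j(u_j-l_j)\big(f_j'(u_j)-f_j'(l_j)\big),$$

which depends neither on the constraints nor on the linear part of $f$.

**Theorem 5.2.** *Suppose that $(S)$ is feasible, has $M$ linear inequalities, and comes with a regular grid with parameters $N$ and $\eta$. A point $x\in\mathcal P$ with $f(x)\le f^*+\varepsilon\Delta$ can be found with a number of operations polynomial in $n$, $M$, $\log N$ and $\log\log\frac1{\varepsilon\eta}$.*

*Proof.* If $\Delta=0$, the problem is linear. Otherwise scale $f$ so that $\Delta=1$. Divide each cell into four equal cells, and put $\theta=\eta/4$ and $\delta=\varepsilon\theta$. Give every cell mass one. Following Clarkson's reweighting idea [9], perform $T_1=\lceil2n\log(4N)\rceil$ rounds of the following three steps.

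*Step 1.* Let $\mu_j$ be the total mass in coordinate $j$. For $k=1,\dots,8n$, mark the first cell at which the cumulative mass reaches $k\mu_j/(8n)$. Every maximal run of unmarked cells has mass less than $\mu_j/(8n)$. Call these runs and the marked cells *pieces*. There are at most $16n$ pieces in each coordinate.

Let $\tilde f_j$ equal $f_j$ on the marked cells, and equal the chord of $f_j$ over each run. This function is convex and satisfies $\tilde f_j\ge f_j$.

*Step 2.* Find $\tilde x\in\mathcal P$ minimizing $\tilde f=\sum_j\tilde f_j$ to within $\delta$. To do so, assign a variable $z_i\in[0,1]$ to each piece $[a_i,b_i]$ of coordinate $j$, and put

$$x_j=l_j+\sum_i(b_i-a_i)z_i,\qquad g_i(z_i)=\tilde f_j\big(a_i+(b_i-a_i)z_i\big)-\tilde f_j(a_i).$$

By convexity, $\tilde f_j(x_j)\le f_j(l_j)+\sum_ig_i(z_i)$, with equality when the pieces are filled from left to right. By (5.2) and $\Delta=1$, Lemma 5.1 applies to the resulting problem, with $d\le16n^2$.

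*Step 3.* In each coordinate, select a piece containing $\tilde x_j$ together with its neighbors. Double the mass of every unmarked cell in the selected pieces. At most two of these pieces are runs, so $\mu_j$ grows by a factor of at most $1+1/(4n)$.

At the end, return the point $\tilde x$ with the smallest value of $f$.

For the analysis, fix a minimizer $x^*$ and a cell $C_j^*$ containing each $x_j^*$. Suppose that in some round none of these $n$ cells has its mass doubled. Put $y=(1-\theta)\tilde x+\theta x^*$. We claim that

$$\tilde f_j(y_j)\le(1-\theta)\tilde f_j(\tilde x_j)+\theta f_j(x_j^*)\qquad(1\le j\le n). \tag{5.3}$$

If $C_j^*$ is marked, this is the convexity of $\tilde f_j$. Otherwise $C_j^*$ lies in a run that was not selected. Replace $\tilde f_j$ by $f_j$ on that run. The new function is convex, equals $f_j$ at $x_j^*$, and equals $\tilde f_j$ on the selected pieces. These pieces contain both $\tilde x_j$ and $y_j$, because $|y_j-\tilde x_j|\le\theta(u_j-l_j)$ is at most the length of any cell. Convexity again gives (5.3).

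Summing (5.3) and using $\tilde f(y)\ge\tilde f(\tilde x)-\delta$, we find

$$f(\tilde x)\le\tilde f(\tilde x)\le f^*+\delta/\theta=f^*+\varepsilon.$$

Such a round must exist. Otherwise the product of the masses of the cells $C_j^*$ would at least double in every round, and we would have

$$2^{T_1}\le\prod_j\mu_j\le(4N)^ne^{T_1/4},$$

contrary to the choice of $T_1$.

Finally, in each coordinate the mass is a step function of the cell index with $O(T_1)$ steps. It can be stored in this form, and the marked cells can be found by bisection on the index. All of this takes polynomially many operations. ∎

**Corollary 5.3.** *Let $\mathcal P\subseteq[l,u]^n$ be a nonempty polyhedron given by $M$ inequalities, where $\varepsilon\le l<u\le1/\varepsilon$. Let $c\in\mathbb R^n$ be arbitrary and $0\le w_j\le1/\varepsilon$. For the kernel $\psi=\psi_p$ of (1.1), the problem*

$$\min_{x\in\mathcal P}\ c^Tx+\sum_jw_j\psi(x_j)$$

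*can be solved to absolute error $\varepsilon$ with a number of operations polynomial in*

$$n,\quad M,\quad\log(2+p/l),\quad\log\log\tfrac1\varepsilon.$$

*The same holds, without the third parameter, for $\psi(t)=-\ln t$, for $\psi(t)=t\ln t$ and for $\psi(t)=\frac{t^2-1}2-\ln t$.*

*Proof.* Enlarge $u$, by a factor less than two, to the form $2^sl$. Then $s=O(\log\frac1\varepsilon)$.

Suppose that $|t\psi'''(t)|\le B\psi''(t)$ on $[l,u]$ for an integer $B\ge1$. Dividing each interval $[2^kl,2^{k+1}l]$ into $B$ equal cells gives a regular grid with $N=sB$ and $\eta=2^{-s}/B$.

For the last three functions we can take $B=2$, and $\log\max\{1,\Delta\}=O(\log\frac n\varepsilon)$. For $\psi_p$, differentiation gives

$$\frac{|t\psi_p'''(t)|}{\psi_p''(t)}\le\frac{6t^2+6pt+p^2}{t(2t+p)}\le4+\frac pt.$$

Thus $B=\lceil4+p/l\rceil$ works. Moreover,

$$\Delta\le\frac{nu}\varepsilon\big(pu+pl^{-2}e^{p/l}\big),$$

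so $\log\max\{1,\Delta\}=O(\log\frac n\varepsilon+p/l)$. In all cases, apply Theorem 5.2 with accuracy $\varepsilon/\max\{1,\Delta\}$. ∎

Our last result concerns a barrier update of arbitrary size, with a separate target for each coordinate. We use the same normalization of the starting point as [8].

**Corollary 5.4.** *Suppose that $x=s=\mathbf 1$ is feasible for $(P)$ and $(D)$. For any target $w\in[\varepsilon,1/\varepsilon]^n$, a strictly feasible triple $(x,y,s)$ with*

$$|x_js_j-w_j|\le\varepsilon w_j\qquad(1\le j\le n)$$

*can be computed with a number of operations polynomial in $n$ and $\log\log\frac1\varepsilon$.*

*Proof.* The weighted center $(x^*,y^*,s^*)$, with $x_j^*s_j^*=w_j$, exists, and $x^*$ minimizes $c^Tx-\sum_jw_j\ln x_j$ subject to $Ax=b$ [19]. Put $U=2n/\varepsilon$. Since $(x^*-\mathbf 1)^T(s^*-\mathbf 1)=0$, we have

$$\mathbf 1^Tx^*+\mathbf 1^Ts^*=n+\mathbf 1^Tw\le U.$$

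Hence $x^*\in[U^{-2},U]^n$. On this box the Hessian of the objective is at least $U^{-3}I$. Corollary 5.3 with accuracy $U^{-21}/2$ gives a feasible $x$ in the box with $\|x-x^*\|\le U^{-9}$.

The vector with entries $w_j/x_j$ is then within $U^{-4}$ of $s^*$. So is its orthogonal projection $s=c-A^Ty$ onto the dual affine space. It follows that $|x_js_j-w_j|\le2U^{-3}\le\varepsilon w_j$, and in particular $s>0$. ∎

## 6. Concluding remarks

For strongly convex quadratic minimax problems and for separable problems with a regular grid, the factor $\log\frac1\varepsilon$ in the interior point bounds can be replaced by a power of $\log\log\frac1\varepsilon$. The cost remains polynomial in the dimensions and does not depend on the coefficients of the linear constraints. When the kernel (1.1) is used as an objective on $[l,u]^n$, its parameter enters only through $\log(2+p/l)$.

The bounds count exact real operations and inherit the large exponent of Theorem 1.1, so we make no claim of practical efficiency. By Corollary 4.8, the coordinate signs in $(Q)$ can be computed in polynomial bit complexity if and only if PosSLP belongs to P.

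General second-order cone and semidefinite programs are not covered. In those problems the curvature of the Lagrangian can vanish along the central path, while Lemma 4.1 needs it to be bounded below. We do not know whether they admit a bound polynomial in the dimensions and in $\log\log\frac1\varepsilon$.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.* **2** (2018) 140–178.

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L.A. Végh, Interior point methods are not worse than simplex. arXiv:2206.08810.

[3] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen and P.B. Miltersen, On the complexity of numerical analysis. *SIAM J. Comput.* **38** (2009) 1987–2006.

[4] Y.Q. Bai, M. El Ghami and C. Roos, A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization. *SIAM J. Optim.* **15** (2004) 101–128.

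[5] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd edition. Springer (2006).

[6] B. Beach, R. Hildebrand and J. Huchette, Compact mixed-integer programming formulations in quadratic optimization. *J. Global Optim.* **84** (2022) 869–912.

[7] A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone. *Math. Oper. Res.* **26** (2001) 193–205.

[8] M. Bouafia, D. Benterki and A. Yassine, Complexity analysis of interior point methods for linear programming based on a parameterized kernel function. *RAIRO Oper. Res.* **50** (2016) 935–949.

[9] K.L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* **42** (1995) 488–499.

[10] A.S. El-Bakry, R.A. Tapia and Y. Zhang, A study of indicators for identifying zero variables in interior-point methods. *SIAM Rev.* **36** (1994) 45–72.

[11] W.W. Hager, Stabilized sequential quadratic programming. *Comput. Optim. Appl.* **12** (1999) 253–273.

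[12] D.S. Hochbaum and J.G. Shanthikumar, Convex separable optimization is not much harder than linear optimization. *J. ACM* **37** (1990) 843–862.

[13] M. Kaul and L.A. Végh, Markov decision processes have exponential straight line complexity. arXiv:2612.34243 (2026).

[14] Yu. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer (2004).

[15] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM (1994).

[16] J. Peng, C. Roos and T. Terlaky, Self-regular functions and new search directions for linear and semidefinite optimization. *Math. Program.* **93** (2002) 129–171.

[17] L. Porkolab and L. Khachiyan, On the complexity of semidefinite programs. *J. Global Optim.* **10** (1997) 351–365.

[18] J. Renegar, On the computational complexity of approximating solutions for real algebraic formulae. *SIAM J. Comput.* **21** (1992) 1008–1025.

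[19] C. Roos, T. Terlaky and J.-Ph. Vial, *Theory and Algorithms for Linear Optimization: An Interior Point Approach*. Wiley (1997).

[20] S.P. Tarasov and M.N. Vyalyi, Semidefinite programming and arithmetic circuit evaluation. *Discrete Appl. Math.* **156** (2008) 2070–2078.

[21] S.A. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Program.* **74** (1996) 79–120.

[22] L.A. Végh, A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. *SIAM J. Comput.* **45** (2016) 1729–1761.

[23] S.J. Wright, Superlinear convergence of a stabilized SQP method to a degenerate solution. *Comput. Optim. Appl.* **11** (1998) 253–275.

[24] Y. Ye, Combining binary search and Newton's method to compute real roots for a class of real functions. *J. Complexity* **10** (1994) 271–280.

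[25] Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390 (2026).
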